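# THE EXACT DISTRIBUTION OF LOGISTIC REGRESSION: A FINITE SAMPLE IDENTITY AND ITS LARGE SCALE CONSEQUENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

High dimensional theory describes regularized logistic regression on a Gaussian mixture through a Gaussian vector and a few fixed-point equations. This description is asymptotic and holds in Euclidean norm, so it controls neither a prescribed coefficient nor a rare event. We show that it stems from an identity valid for every sample size $n$ and dimension $p$. When the expectations in the equations are replaced by sample averages, their solution has exactly the law of the classifier, up to an explicit weight that matches two counts of degrees of freedom. The identity covers strongly convex–concave problems with a Gaussian matrix in general, and turns the Gaussian min-max comparison of optimal values into an equality between laws of optimizers. For comparable $n,p$ and general strongly convex penalties, we deduce that every event that is unlikely under the Gaussian description is unlikely for the classifier. For the ridge penalty we obtain the law of the whole coefficient vector in total variation: it can depart from the Gaussian law only through five scalar statistics.

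***Index Terms*—** Logistic regression, exact distribution, convex Gaussian min-max theorem, contiguity, high dimensional statistics.

## 1. INTRODUCTION

Inference with an estimator rests on its sampling distribution. For logistic regression with comparable $n$ and $p$, the classical normal approximation is wrong in both mean and variance [2]. Mai, Liao and Couillet [1] found a replacement for ridge-regularized logistic regression on a mixture $\mathcal N(\pm\mu,C)$. They argued that the classifier is within $o(1)$, in Euclidean norm, of a vector $\beta^\circ$ with
$$(\lambda I+\tau C)\beta^\circ\sim\mathcal N(\eta\mu,\gamma C/n),$$
where $\eta,\gamma,\tau$ solve fixed-point equations. Such descriptions have since been developed for other losses, penalties and data models [3–5].

Closeness in norm determines the test error, but falls well short of a sampling distribution. A coefficient fluctuates on the scale $n^{-1/2}$, so an error of norm $o(1)$ can alter many coefficients entirely. The main rigorous tool, the convex Gaussian min-max theorem (CGMT) [6–8], compares optimal *values*. It reaches the optimizer through Lipschitz observables, with accuracy about $n^{-1/4}$ in [9]. Finer statements have been obtained from rotation invariance when there is no penalty [10], and from Stein's formula for individual debiased coordinates [11]. To our knowledge, the law of the whole regularized estimator on arbitrary events has remained unknown.

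This article determines that law. Theorem 1 is an exact identity, at all $n$ and $p$, between the estimator and the solution of Gordon's auxiliary problem. Theorem 2 evaluates the weight in the identity. Theorem 3 bounds the probability of *any* event by a fixed power of its probability under the Gaussian description, up to an exponentially small term. Theorem 4 gives the limiting likelihood ratio in the setting of [1].

Writing the density of an estimator through an expected determinant is classical [12]. In high dimension, this Kac–Rice approach has been carried out to leading exponential order [13, 14]. The closest exact results that we know concern random conic programs and come from integral geometry [15]. The new ingredient here is a change of variables that maps the auxiliary problem onto the original one and preserves the Gaussian exponent.

Section 2 introduces the model and the auxiliary problem. The results are stated and discussed in Section 3, and proved in Section 4.

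## 2. PRELIMINARIES

As in [1], the signed samples $\tilde x_i=y_ix_i$, $i\le n$, are independent $\mathcal N(\mu,C)$ vectors, with $C$ positive definite. Put $\rho(t)=\ln(1+e^{-t})$, $\psi=-\rho'$, and
$$\hat\beta=\operatorname*{argmin}_{\beta\in\mathbb R^p}\frac1n\sum_{i=1}^n\rho(\beta^{\mathsf T}\tilde x_i)+\Omega(\beta),\qquad \hat c_i=\psi(\hat\beta^{\mathsf T}\tilde x_i).\tag{1}$$
The penalty $\Omega$ is closed, proper, $\lambda$-strongly convex and minimal at $0$. It need not be smooth, separable or finite. The *ridge case* is $\Omega(\beta)=\lambda\|\beta\|^2/2$.

We use the whitened quantities $\theta=C^{1/2}\beta$, $\nu=C^{-1/2}\mu$ and $f(\theta)=\Omega(C^{-1/2}\theta)$. Let $g_\kappa(r)$ be the solution $c$ of $c=\psi(r+\kappa c)$, and let
$$\Theta_\tau(\zeta)=\operatorname*{argmin}_\theta\ f(\theta)+\tfrac\tau2\|\theta\|^2-\zeta^{\mathsf T}\theta .$$
Throughout, $h\sim\mathcal N(0,I_p)$ and $\xi\sim\mathcal N(0,I_n)$ are independent. The Gaussian description of $\hat\beta$ is $\beta^\circ=C^{-1/2}\theta^\circ$, where $\theta^\circ=\Theta_\tau(\eta\nu+\sqrt{\gamma/n}\,h)$ and, for $r\sim\mathcal N(m,\sigma^2)$,
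$$\begin{aligned}
\eta&=\mathbb E g_\kappa(r),&\gamma&=\mathbb E g_\kappa(r)^2,&\tau&=-\mathbb E g_\kappa'(r),\\
m&=\mathbb E\,\nu^{\mathsf T}\theta^\circ,&\sigma^2&=\mathbb E\|\theta^\circ\|^2,&\kappa&=\mathbb E\,h^{\mathsf T}\theta^\circ/\sqrt{n\gamma}.
\end{aligned}\tag{2}$$
This system has a solution (Section 4.3), and we fix one. Stein's formula gives $\tau=\mathbb E[g_\kappa(r)(m-r)]/\sigma^2$. In the ridge case, $\kappa=\frac1n\operatorname{tr}C(\lambda I+\tau C)^{-1}$ and (2) is the system of [1].

**Assumption 1** (Growth rate). *The quantities $p/n$, $\|\mu\|$, $\|C\|$, $\|C^{-1}\|$, $\lambda$, $1/\lambda$ and $1/\kappa$ are at most a constant $L$.*

In the ridge case, $1/\kappa$ is bounded as soon as $p/n$ is bounded below. Theorems 1 and 2 do not use this assumption.

Write $\tilde x_i=\mu+C^{1/2}Z_i$, where the $Z_i^{\mathsf T}$ are the rows of an $n\times p$ standard Gaussian matrix $Z$. The pair $(\hat\theta,\hat c)$ is the unique solution of
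$$(Z^{\mathsf T}c,\,-Z\theta)\in T(\theta,c),\tag{3}$$
where
$$T(\theta,c)=\big(n\,\partial f(\theta)-\nu\mathbf 1^{\mathsf T}c,\ \ \mathbf 1\nu^{\mathsf T}\theta-\psi^{-1}(c)\big).\tag{4}$$
This operator is the subdifferential of a strongly convex function plus a skew linear map. It is therefore maximal monotone and strongly monotone.

For any operator $T$ with these two properties, the *auxiliary problem* is to find nonzero $\theta,c$ such that, with $u=\theta/\|\theta\|$ and $v=c/\|c\|$,
$$\big(\|c\|(h-au),\ \|\theta\|(\xi-bv)\big)\in T(\theta,c),\qquad a:=\xi^{\mathsf T}v>0,\quad b:=h^{\mathsf T}u>0.\tag{5}$$
These are the optimality conditions of the auxiliary problem of the CGMT.

**Lemma 1.** *The set $\mathcal E$ of pairs $(h,\xi)$ for which (5) is solvable is open. On $\mathcal E$, the solution $(\bar\theta,\bar c)$ is unique and locally Lipschitz.*

For the operator (4), problem (5) is the system (2) with expectations replaced by sample values:
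$$\begin{gathered}
\bar\theta=\Theta_{\bar\tau}\big(\bar\eta\nu+\sqrt{\bar\gamma/n}\,h\big),\qquad \bar c_i=g_{\bar\kappa}(\bar m-\bar\sigma\xi_i),\\
\bar\eta=\frac{\mathbf 1^{\mathsf T}\bar c}n,\quad\bar\gamma=\frac{\|\bar c\|^2}n,\quad\bar\tau=\frac{\xi^{\mathsf T}\bar c}{n\bar\sigma},\quad
\bar m=\nu^{\mathsf T}\bar\theta,\quad\bar\sigma=\|\bar\theta\|,\quad\bar\kappa=\frac{h^{\mathsf T}\bar\theta}{\sqrt{n\bar\gamma}}.
\end{gathered}\tag{6}$$

## 3. THEORETICAL ANALYSIS

### 3.1. Main results

By Lemma 1, the solution of (5) is differentiable almost everywhere on $\mathcal E$. At a point of differentiability, let $\mathcal H=u^\perp\times v^\perp$, and let $R:\mathcal H\to\mathcal H$ be the restriction of the Jacobian of $(h,\xi)\mapsto(u,v)$. Let $D(x,y)$ multiply the first component of a vector by $x$ and the second by $y$. Define
$$P(x,y)=\det\big(I+D(x-a,\,y-b)R\big)=\sum_{k,l}P_{kl}\,x^ky^l.\tag{7}$$

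**Theorem 1** (Exact distribution). *Let $n,p\ge1$, let $T$ be any maximal monotone and strongly monotone operator on $\mathbb R^p\times\mathbb R^n$, and let $(\hat\theta,\hat c)$ solve (3). The numbers $P_{kl}a^kb^l$ are nonnegative and sum to one. Given $(h,\xi)$, let $(N_1,N_2)$ be random integers with this law, and put*
$$w=\sqrt{2\pi}\,(a+b)\,\mathbb P(N_1=N_2\mid h,\xi)$$
*on $\mathcal E$, and $w=0$ elsewhere. Then, for every Borel function $\varphi\ge0$,*
$$\mathbb E\big[\varphi(\hat\theta,\hat c,Z^{\mathsf T}\hat c)\,\mathbf 1_{\{\hat\theta\ne0,\ \hat c\ne0\}}\big]=\mathbb E\big[w\,\varphi\big(\bar\theta,\bar c,\|\bar c\|(h-au)\big)\big].\tag{8}$$

From now on, $T$ is given by (4). Then $\hat c\neq0$. If $\Omega$ is differentiable, the indicator in (8) equals one almost surely, because $\hat\theta=0$ forces $\nu/2+Z^{\mathsf T}\mathbf 1/(2n)=\nabla f(0)$.

**Theorem 2** (Value of the weight). *Suppose that $\Omega$ is $C^2$. Let $H=(\nabla^2f(\bar\theta)+\bar\tau I)^{-1}$, $k_i=-\bar\kappa\,g'_{\bar\kappa}(\bar m-\bar\sigma\xi_i)\in(0,1)$, and*
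$$\Delta=\operatorname{tr}(\bar\tau H)-\sum_{i=1}^nk_i,\qquad V=\operatorname{tr}\big(\bar\tau H(I-\bar\tau H)\big)+\sum_{i=1}^nk_i(1-k_i).$$
*There is a universal constant $K_0$ such that, almost everywhere on $\mathcal E$,*
$$\Big|\,w-\frac{a+b}{\sqrt V}\,e^{-\Delta^2/(2V)}\Big|\le K_0\,\frac{a+b}V .$$

We next compare $\hat\beta$ with the deterministic description (2). Set
$$\hat\zeta=\frac1n\sum_{i=1}^n\hat c_i\tilde x_i+\tau C\hat\beta,\qquad \mathbb G=\mathcal N(\eta\mu,\gamma C/n).$$
The optimality condition gives $\hat\theta=\Theta_\tau(C^{-1/2}\hat\zeta)$. Thus $\hat\beta$ is the same function of $\hat\zeta$ as $\beta^\circ$ is of a vector with law $\mathbb G$. In the ridge case, $\hat\zeta=(\lambda I+\tau C)\hat\beta$.

**Theorem 3** (Gaussian domination). *Let Assumption 1 hold, with $\Omega$ possibly nonsmooth. There are $K,\alpha>0$, depending only on $L$, such that every Borel set $\mathcal A\subset\mathbb R^p$ satisfies*
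$$\mathbb P(\hat\zeta\in\mathcal A)\le K\,\mathbb G(\mathcal A)^\alpha+Ke^{-\alpha n}.$$

For the last theorem, define
$$s(\beta)=\big(\mu^{\mathsf T}\beta,\ \mu^{\mathsf T}C^{-1}\beta,\ \beta^{\mathsf T}C\beta,\ \beta^{\mathsf T}\beta,\ \beta^{\mathsf T}C^{-1}\beta\big),\qquad S=\sqrt n\,\big(s(\beta^\circ)-\mathbb Es(\beta^\circ)\big).$$

**Theorem 4** (Distribution in total variation). *Consider the ridge case under Assumption 1, with $n\to\infty$. Up to a part of mass $o(1)$, the law of $\hat\beta$ has a density $\mathcal L_n$ with respect to the Gaussian law of $\beta^\circ$. The variables $\mathcal L_n(\beta^\circ)$ are uniformly integrable. Moreover, there are bounded sequences of numbers $b_n$ and symmetric $5\times5$ matrices $B_n$ such that*
$$\mathcal L_n(\beta^\circ)-\exp\big(b_n+S^{\mathsf T}B_nS\big)\to0\quad\text{in probability}.$$
*In particular, the laws of $\hat\beta$ and $\beta^\circ$ are mutually contiguous.*

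**Corollary 1** (Joint fluctuations of the coefficients). *In the setting of Theorem 4, the following hold.*

*(i) Let $k=o(n)$. For all but a vanishing fraction of the sets $\mathcal J$ of $k$ coordinates, the total variation distance between the laws of $\hat\beta_{\mathcal J}$ and $\beta^\circ_{\mathcal J}$ tends to zero.*

*(ii) Fix $x>0$, and define $z_p$ by $\mathbb P(|\mathcal N(0,1)|>z_p)=x/p$. Then*
$$\mathbb P\Big(\max_{j\le p}\frac{|\hat\beta_j-\mathbb E\beta^\circ_j|}{\sqrt{\operatorname{Var}\beta^\circ_j}}\le z_p\Big)\to e^{-x}.$$

### 3.2. Interpretation

The right side of (8) contains no random data matrix. Since $w\le\sqrt{2\pi}(\|h\|+\|\xi\|)$, any property of the auxiliary optimizer passes to a nonzero true optimizer at a cost of order $\sqrt{n+p}$ in probability. This cost is the same for every $T$, however small its modulus of strong monotonicity. No gap between optimal values has to be established, as it must be with the CGMT.

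Theorem 2 identifies what the auxiliary problem misses. The degrees of freedom of the fit can be counted over the features, as $\operatorname{tr}(\bar\tau H)$, or over the samples, as $\sum_ik_i$. With the deterministic parameters, both counts have mean $n\kappa\tau$. In the ridge case, this balance is the equation for $\kappa$ that [1] derives from random matrix theory. In (6) the two counts fluctuate separately, and the weight penalizes their difference. Under Assumption 1, $a+b$ is of order $\sqrt n$ and $V$ is of order $n$, outside an exponentially rare event. The approximation of $w$ in Theorem 2 is then accurate to $O(n^{-1/2})$.

Theorem 3 requires no regularity of the event, so it applies, for instance, to the set of variables selected by an elastic net. It also sharpens the usual conclusions. Combined with Gaussian concentration, it gives, for every 1-Lipschitz $\varphi$,
$$\mathbb P\big(|\varphi(\hat\beta)-\mathbb E\varphi(\beta^\circ)|>t/\sqrt n\big)\le Ke^{-t^2/K}+Ke^{-n/K}.$$
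Likewise, with probability tending to one, every coordinate satisfies $|\hat\zeta_j-\eta\mu_j|\le\sqrt{2\gamma C_{jj}\ln p/n}$.

Theorem 4 shows that the Gaussian law of [1] gives the correct limiting probability to every event that is asymptotically independent of $S$. It gives no such guarantee for the fluctuations of the test error, which is a function of two components of $s(\hat\beta)$. All our results use the Gaussianity of the data and $\lambda>0$.

## 4. TECHNICAL APPROACH

### 4.1. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* With $z=(\theta,c)$, problem (5) reads $0\in T(z)+\Phi(z)$ on the convex set $\mathcal D=\{h^{\mathsf T}\theta>0,\ \xi^{\mathsf T}c>0\}$, where
$$\Phi(z)=\big((\xi^{\mathsf T}c)u-\|c\|h,\ (h^{\mathsf T}\theta)v-\|\theta\|\xi\big).$$
This is the field $(\nabla_\theta,-\nabla_c)$ of $\|\theta\|\xi^{\mathsf T}c-\|c\|h^{\mathsf T}\theta$, a convex–concave function on $\mathcal D$. Hence $\Phi$ is monotone, and the solution is unique.

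Let $e\in(T+\Phi)(z_0)$, and let $\mathcal B\subset\mathcal D$ be a compact convex neighbourhood of $z_0$, with normal cone $N_{\mathcal B}$. We use two results of [16]. A continuous monotone map on $\mathcal B$ plus $N_{\mathcal B}$ is maximal monotone. So is the sum of two maximal monotone operators, if the domain of one meets the interior of the domain of the other. Thus the strongly monotone operator $T+\Phi+N_{\mathcal B}$ has a zero $z_1$. The corresponding elements $t_j\in T(z_j)$ satisfy
$$\langle t_1-t_0,z_1-z_0\rangle\le\langle e,z_0-z_1\rangle.\tag{9}$$
So $\|z_1-z_0\|=O(\|e\|)$. For small $e$, the point $z_1$ is interior to $\mathcal B$ and solves (5).

Since $\Phi$ is linear in $(h,\xi)$, the solution for one input can serve as $z_0$ for a nearby input, with $\|e\|$ of the order of their distance. Openness and the Lipschitz property follow. ∎

The next lemma is a form of the Godsil–Gutman computation [17].

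**Lemma 2** (Expected determinant). *Let $W=\begin{pmatrix}0&-\Gamma^{\mathsf T}\\ \Gamma&0\end{pmatrix}$, with $\Gamma$ standard Gaussian. For all matrices $M,R$ of the size of $W$,*
$$\mathbb E\det(M+WR)=\sum_kk!\,[x^ky^k]\det\big(M+D(x,y)R\big).$$

*Proof.* By continuity we may take $R$ invertible, and then $R=I$. Expand $\det(M+W)$ in minors of $W$ and complementary minors of $M$. The law of $W$ is invariant under conjugation by diagonal sign matrices, so its nonprincipal minors have mean zero. A principal minor vanishes unless it has the same number $k$ of indices in each block. In that case it is the square of a $k\times k$ Gaussian determinant, whose mean is $k!$. ∎

*Proof of Theorem 1.* Write $\Lambda=D(a,b)$, and omit the bars.

**Step 1: positivity.** Differentiate along a direction $d=(\delta h,\delta\xi)\in\mathcal H$, so that $Rd=(\delta u,\delta v)$, $\delta a=\xi^{\mathsf T}\delta v$ and $\delta b=h^{\mathsf T}\delta u$. With $r_1=\|\theta\|$ and $r_2=\|c\|$,
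$$\begin{aligned}
\delta\theta^{\mathsf T}\delta[r_2(h-au)]&=(b-a)\delta r_1\delta r_2-r_2\delta r_1\delta a+r_1\delta r_2\delta b+r_1r_2\,\delta u^{\mathsf T}(\delta h-a\delta u),\\
\delta c^{\mathsf T}\delta[r_1(\xi-bv)]&=(a-b)\delta r_1\delta r_2+r_2\delta r_1\delta a-r_1\delta r_2\delta b+r_1r_2\,\delta v^{\mathsf T}(\delta\xi-b\delta v).
\end{aligned}$$
The sum is nonnegative because $T$ is monotone. Therefore
$$\langle Rd,\ d-\Lambda Rd\rangle\ge0\qquad(d\in\mathcal H).\tag{10}$$

Fix an orthonormal basis of $\mathcal H$ adapted to its two factors. Let $W$ be skew, and let $\Lambda'$ be diagonal with positive entries. If $d+(\Lambda'+W-\Lambda)Rd=0$, then (10) forces $Rd=0$, and hence $d=0$. So $\det(I+(\Lambda'+W-\Lambda)R)$ never vanishes. It equals one at $(\Lambda',W)=(\Lambda,0)$. It is therefore positive, and it is nonnegative for all diagonal $\Lambda'\succeq0$.

For $W=0$, this determinant is a multi-affine polynomial in the entries of $\Lambda'$. Setting some entries to zero and sending the others to infinity shows that each of its coefficients is nonnegative. Hence $P_{kl}\ge0$. Also $P(a,b)=1$, which proves the first assertion.

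**Step 2: a bijection.** For $(h,\xi)\in\mathcal E$ and a matrix $Z'$ with $Z'u=0$ and $Z'^{\mathsf T}v=0$, set
$$Z=vh^{\mathsf T}-\xi u^{\mathsf T}+Z',\qquad t=ab.\tag{11}$$
Then $Z^{\mathsf T}v=h-au$ and $-Zu=\xi-bv$. So the solution of (5) solves (3) for this $Z$.

Conversely, take $t>0$ and a matrix $Z$ for which the solution of (3) has nonzero components, with directions $u,v$. There are unique $a,b>0$ with $b-a=v^{\mathsf T}Zu$ and $ab=t$. The only preimage of $(Z,t)$ is then
$$h=Z^{\mathsf T}v+au,\qquad \xi=-Zu+bv,\qquad Z'=Z-vh^{\mathsf T}+\xi u^{\mathsf T}.$$
Thus (11) is a bijection onto $\{Z:\hat\theta\ne0,\hat c\ne0\}\times(0,\infty)$. Moreover,
$$\|Z\|_F^2+2t=\|h\|^2+\|\xi\|^2+\|Z'\|_F^2.\tag{12}$$
As $t$ varies with $Z$ fixed, $(h,\xi)$ runs over a half-line of direction $(u,v)$. The solution of (5) is constant on this half-line.

**Step 3: the Jacobian.** Locally, express $Z'$ by its coordinates $\Gamma$ in orthonormal frames of $v^\perp$ and $u^\perp$ that depend smoothly on $v$ and $u$. The map (11) is then locally Lipschitz in $(h,\xi,\Gamma)\in\mathbb R^{np+1}$. Let $\Pi_u,\Pi_v$ be the projections on $u^\perp,v^\perp$. Using $\delta Z'u=-Z'\delta u$ and $\delta Z'^{\mathsf T}v=-Z'^{\mathsf T}\delta v$, we obtain
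$$\begin{aligned}
\Pi_u\,\delta Z^{\mathsf T}v&=\Pi_u\delta h-a\,\delta u-Z'^{\mathsf T}\delta v,\\
-\Pi_v\,\delta Z\,u&=\Pi_v\delta\xi-b\,\delta v+Z'\delta u,\\
v^{\mathsf T}\delta Z\,u&=u^{\mathsf T}\delta h-v^{\mathsf T}\delta\xi .
\end{aligned}$$
The remaining output coordinates are $\Pi_v\,\delta Z\,\Pi_u$ and $\delta t$. The differential is block triangular:

- A variation of $\Gamma$ moves only $\Pi_v\,\delta Z\,\Pi_u$, and does so isometrically.
- The direction $(\delta h,\delta\xi)=(u,v)$ moves only $t$, at speed $a+b$.
- A direction $d\in\mathcal H$ gives zero in the third line. In the first two lines it gives $(I+(W-\Lambda)R)d$, with $W$ as in Lemma 2.
- The direction $(u,0)$ gives one in the third line.

The vectors $(u,v)$ and $(u,0)$ span a parallelogram of unit area in $\mathcal H^\perp$. By Step 1, the absolute Jacobian is therefore $(a+b)\det(I+(W-\Lambda)R)$.

Let $t$ be a standard exponential variable independent of the Gaussian matrix $Z$. By (12), the density of $(Z,t)$ is $\sqrt{2\pi}$ times the standard Gaussian density of $(h,\xi,\Gamma)$. Apply the change of variables formula for injective locally Lipschitz maps, and integrate out $\Gamma$ by Lemma 2. For every Borel function $\varphi_0\ge0$ of the pair $(h,\xi)$ associated with $(Z,t)$, this gives
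$$\mathbb E_{Z,t}\big[\varphi_0\,\mathbf 1_{\{\hat\theta\ne0,\ \hat c\ne0\}}\big]=\sqrt{2\pi}\;\mathbb E_{h,\xi}\Big[\mathbf 1_{\mathcal E}\,\varphi_0\,(a+b)\sum_jj!\,P_{jj}\Big].\tag{13}$$

**Step 4: averaging along the half-line.** The shift $(h,\xi)\mapsto(h+\epsilon u,\xi+\epsilon v)$ preserves the solution. It is locally bi-Lipschitz, since its inverse is the shift by $-\epsilon$. Hence differentiability at one point of a half-line implies differentiability at all its points.

If $R_\epsilon$ denotes $R$ at the shifted point, the chain rule gives $R_\epsilon(I+\epsilon R)=R$, and $I+\epsilon R$ is invertible. Consequently
$$\big(I+D(x-a-\epsilon,\,y-b-\epsilon)R_\epsilon\big)(I+\epsilon R)=I+D(x-a,\,y-b)R .$$
So, along a half-line, the polynomial $P$ changes only by a scalar factor. The probabilities $\pi_k=k!P_{kk}/\sum_jj!P_{jj}$ are thus constant on it, and they are functions of $Z$ alone. Where they are undefined, put $\pi_k=\mathbf 1_{\{k=0\}}$.

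Take $\varphi_0=\varphi\cdot\sum_k\pi_kt^k/k!$ in (13). Since $\mathbb Et^k=k!$, the left side becomes that of (8). On the right, the product of the two sums is $\sum_kP_{kk}(ab)^k=\mathbb P(N_1=N_2\mid h,\xi)$. ∎

### 4.2. Proof of Theorem 2

Let $M=\Lambda^{1/2}R\Lambda^{1/2}$, extended by zero on $\mathcal H^\perp$. By (10), $\|M\|\le1$. Let $M_0=\operatorname{diag}(\bar\tau H,k_1,\dots,k_n)$, which is symmetric with spectrum in $[0,1]$.

Consider the directions in $\mathcal H$ along which the six scalars of (6) have zero derivative. They form a subspace of codimension at most 8 in $\mathbb R^{p+n}$. We have $a=n\bar\tau\bar\sigma/\|\bar c\|$ and $b=\bar\kappa\|\bar c\|/\bar\sigma$. Differentiating (6) on this subspace therefore gives $a\,\delta u=\bar\tau H\delta h$ and $b\,\delta v_i=k_i\delta\xi_i$. Since $\Lambda$ commutes with $M_0$, the matrix $M-M_0$ has rank at most 8.

For $|t|\le\pi$, let $U_t=D(e^{it},e^{-it})$. The characteristic function of $N_1-N_2$ is
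$$\phi(t)=P(ae^{it},be^{-it})=\det\big(I+(U_t-I)M\big).$$
Define $\phi_0$ in the same way from $M_0$. It is the characteristic function of a signed sum of independent Bernoulli variables, with mean $\Delta$ and variance $V$. In an eigenbasis of $M_0$ adapted to the two blocks, $I+(U_t-I)M_0$ is diagonal. The entry belonging to an eigenvalue $k$ has modulus at most $e^{-2k(1-k)\sin^2(t/2)}$.

The perturbation $E=(U_t-I)(M-M_0)$ has rank at most 8 and norm at most $2|t|$. The absolute values of its principal minors of order $j$ sum to at most the trace norm of $\wedge^jE$, hence to at most $\binom8j(2|t|)^j$. Expand $\phi$ in these minors. Deleting up to eight diagonal factors costs at most a factor $e^4$ in the bound above. So, with universal constants,
$$|\phi(t)-\phi_0(t)|\le K_0|t|\,e^{-Vt^2/K_0}.$$
Comparing the Bernoulli factors one at a time with Gaussian factors gives the standard bound
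$$|\phi_0(t)-e^{i\Delta t-Vt^2/2}|\le K_0V|t|^3e^{-Vt^2/K_0}.$$
Both errors integrate to $O(1/V)$, as does $e^{-Vt^2/2}$ over $|t|>\pi$. Fourier inversion yields
$$\mathbb P(N_1=N_2\mid h,\xi)=(2\pi V)^{-1/2}e^{-\Delta^2/(2V)}+O(1/V).\qquad∎$$

### 4.3. Proof of Theorem 3

Below, $K$ is a constant that depends only on $L$ and may change from line to line. We may assume that $n$ is large.

**Bounds on the parameters.** The map $\Theta_\tau$ is $L^2$-Lipschitz and vanishes at $0$. For $(\eta,\gamma,\tau)\in(0,1]^3$, the second line of (2) gives $|m|,\sigma,\kappa\le K$, where $\kappa=\frac1n\mathbb E\operatorname{tr}\nabla\Theta_\tau\ge0$. The first line then returns a point of $[1/K,1]^3$, because $g_\kappa$ and $-g'_\kappa$ take values in $(0,1)$. Brouwer's theorem gives a solution, and every solution obeys these bounds. Finally, $\kappa\sqrt{n\gamma}\le\sigma\sqrt p$, so Assumption 1 implies $\sigma\ge1/K$.

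**Reduction to smooth penalties.** We prove the theorem when $f$ is $C^2$ and $L^{-2}$-strongly convex. We use only the bounds above, the bound $\|\Theta_\tau(0)\|\le1$, and the validity of (2) up to errors of size $n^{-1/2}$.

This suffices. For general $f$ and fixed $n$, approximate $f-\|\cdot\|^2/(2L^2)$ by mollified Moreau envelopes, keeping the six parameters unchanged. The minimizers $\hat\theta$ and $\theta^\circ$ converge pointwise, and so does $\hat\zeta$. By dominated convergence, the listed conditions eventually hold. The inequality passes to the limit for open $\mathcal A$, and then to Borel sets by outer regularity of $\mathbb G$.

Let $\mathcal G_M$ be the event that $(h,\xi)\in\mathcal E$, that $\|h\|^2+\|\xi\|^2\le4(n+p)$, and that the vector of six scalars in (6) is within $M/\sqrt n$ of its counterpart in (2).

**Lemma 3** (Localization). *There is $\delta_0=\delta_0(L)>0$ such that, for $0\le M\le\delta_0\sqrt n$, we have $\mathbb P(\mathcal G_M^c)\le Ke^{-M^2/K}$, and $w\le K$ on $\mathcal G_M$.*

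*Proof.* Let $c_i^\circ=g_\kappa(m-\sigma\xi_i)$ and $z^\circ=(\theta^\circ,c^\circ)$. Evaluate the six statistics of (6) at $z^\circ$, and call them $\eta^\circ,\dots,\kappa^\circ$. Let $\epsilon$ be their distance from $\eta,\dots,\kappa$.

The variables $\nu^{\mathsf T}\theta^\circ$, $\|\theta^\circ\|$, $\mathbf 1^{\mathsf T}c^\circ/n$ and $\|c^\circ\|/\sqrt n$ are $Kn^{-1/2}$-Lipschitz in $(h,\xi)$ and have bounded means. By polarization, $h^{\mathsf T}\theta^\circ/\sqrt n$ and $\xi^{\mathsf T}c^\circ/n$ are differences of squares of such variables. Gaussian concentration and (2) give $\mathbb P(\epsilon>M/\sqrt n)\le Ke^{-M^2/K}$. The bound on $\|h\|^2+\|\xi\|^2$ fails with probability at most $e^{-n/K}$.

The set $(T+\Phi)(z^\circ)$ contains $e=(e_1,e_2)$, where
$$\begin{aligned}
e_1&=n(\eta-\eta^\circ)\nu+\sqrt n(\sqrt\gamma-\sqrt{\gamma^\circ})h+n(\tau^\circ-\tau)\theta^\circ,\\
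e_2&=(m^\circ-m)\mathbf 1+(\sigma-\sigma^\circ)\xi+(\kappa^\circ-\kappa)c^\circ .
\end{aligned}$$
Use the norm $|z|^2=\|\theta\|^2+\|c\|^2/n$. If $\epsilon$ is small and the bound on $(h,\xi)$ holds, then $\mathcal D$ contains a ball of radius $1/K$ about $z^\circ$. Inequality (9) becomes $n|z_1-z^\circ|^2\le Kn\epsilon|z_1-z^\circ|$. Hence (5) has a solution within $K\epsilon$ of $z^\circ$, and its six scalars are within $K\epsilon$ of those in (2). This proves the probability bound.

On $\mathcal G_M$, at least half of the $\xi_i$ are bounded by $K$, so $V\ge n/K$. Also $a+b\le K\sqrt n$. Theorem 2 now gives $w\le K$. ∎

We work in whitened coordinates, so that $\mathbb G$ is the law of $\eta\nu+\sqrt{\gamma/n}\,h$. Write $\omega=(\eta,\gamma,\tau)$ and $\vartheta=(m,\sigma,\kappa)$. For $\omega'=(\eta',\gamma',\tau')$, put
$$\theta(\omega',h)=\Theta_{\tau'}\big(\eta'\nu+\sqrt{\gamma'/n}\,h\big),\qquad \zeta(\omega',h)=\eta'\nu+\sqrt{\gamma'/n}\,h+(\tau-\tau')\theta(\omega',h).$$
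In (8), the counterpart of $\hat\zeta$ is $\zeta(\bar\omega,h)$. Use Lemma 3 on $\mathcal G_{\delta_0\sqrt n}$, and $w\le\sqrt{2\pi}(\|h\|+\|\xi\|)$ outside it. For $M\le\delta_0\sqrt n$, we get
$$\mathbb P(\hat\zeta\in\mathcal A)\le K\,\mathbb P\big(\mathcal G_M,\ \zeta(\bar\omega,h)\in\mathcal A\big)+Ke^{-M^2/K}.\tag{14}$$
We decrease $\delta_0$ below when needed.

**Step 1: a deterministic change of parameters.** Fix $\omega'$ with $\|\omega'-\omega\|\le M/\sqrt n$, and define $h'$ by $\zeta(\omega',h)=\eta\nu+\sqrt{\gamma/n}\,h'$. Since $\theta(\omega',h)=\Theta_\tau(\zeta(\omega',h))$,
$$h=\sqrt{n/\gamma'}\,\Big[(\eta-\eta')\nu+\sqrt{\gamma/n}\,h'+(\tau'-\tau)\Theta_\tau\big(\eta\nu+\sqrt{\gamma/n}\,h'\big)\Big]=:h'+U(h').$$
Here $\|U(0)\|\le KM$, and $\nabla U$ is symmetric with norm at most $KM/\sqrt n\le1/4$. Relative to $\mathcal N(0,I_p)$, the vector $h'$ has density
$$\ell_U(x)=\det(I+\nabla U(x))\exp\big(-x^{\mathsf T}U(x)-\|U(x)\|^2/2\big).$$
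The function $\ell_{2U}$ is also a probability density. On $\{\|x\|\le K\sqrt n\}$,
$$\frac{\ell_U^2}{\ell_{2U}}=\frac{\det(I+\nabla U)^2}{\det(I+2\nabla U)}\,e^{\|U\|^2}\le e^{KM^2}.$$
The Cauchy–Schwarz inequality gives
$$\mathbb P\big(\zeta(\omega',h)\in\mathcal A,\ \|h\|^2\le4(n+p)\big)\le e^{KM^2}\,\mathbb G(\mathcal A)^{1/2}.\tag{15}$$

**Step 2: the random parameters are spread out.** By (6),
$$\bar\omega=G(F(\bar\omega,h),\xi).\tag{16}$$
Here $F(\omega',h)=(\nu^{\mathsf T}\theta,\|\theta\|,h^{\mathsf T}\theta/\sqrt{n\gamma'})$ at $\theta=\theta(\omega',h)$, and
$$G(\vartheta',\xi)=\frac1n\sum_i\Xi_{\vartheta'}(\xi_i),\qquad \Xi_{\vartheta'}(t)=(c,\ c^2,\ tc/\sigma')\ \text{ with }c=g_{\kappa'}(m'-\sigma't).$$
When $\|h\|,\|\xi\|\le K\sqrt n$, both maps are $K$-Lipschitz in their first argument, near $\omega$ and $\vartheta$ respectively.

The functions $1,c,c^2,tc$ of $t$ are linearly independent on every interval. Indeed, they are analytic, only $tc$ is unbounded on $\mathbb R$, and $c$ takes infinitely many values. Hence there is a smooth $\chi:\mathbb R\to\mathbb R^3$, supported in $[-1,1]$, with
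$$\mathbb E\big[\Xi_\vartheta'(\xi_1)\chi(\xi_1)^{\mathsf T}\big]=I_3 .$$
To construct it, multiply $\Xi'_\vartheta$ by a bump function and by the inverse of the resulting Gram matrix. Since $\vartheta$ ranges over a compact set, $\chi$ and $\chi'$ are bounded by $K$.

Following the superstructure method [18], perturb $\xi$ by
$$\xi_i^e=\xi_i+n^{-1/2}e^{\mathsf T}\chi(\xi_i),\qquad e\in\mathbb R^3,\quad\|e\|\le1 .$$
The density ratio of $\xi_i$ and $\xi^e_i$ is uniformly $1+O(\|e\|/\sqrt n)$. So the $\chi^2$-divergence of the law of $\xi$ from that of $\xi^e$ is at most $K\|e\|^2$. In particular, for every event $\mathcal F$,
$$\mathbb P\big((h,\xi)\in\mathcal F\big)^2\le K\,\mathbb P\big((h,\xi^e)\in\mathcal F\big).\tag{17}$$

By Hoeffding's inequality, outside an event of probability $Ke^{-n/K}$, the matrix
$$\sqrt n\,\partial_eG(\vartheta',\xi^e)=\frac1n\sum_i\Xi'_{\vartheta}(\xi_i)\chi(\xi_i)^{\mathsf T}+O(\delta_0+n^{-1/2})$$
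is within $1/2$ of $I_3$ for all $\|e\|\le1$ and $\|\vartheta'-\vartheta\|\le\delta_0$. Fix $(h,\xi)$ outside this event. Suppose that $(h,\xi^{e_1})$ and $(h,\xi^{e_2})$ lie in $\mathcal G_M$, with parameters $(\bar\omega_j,\bar\vartheta_j)$, $j=1,2$. Then (16) gives
$$\frac{\|e_1-e_2\|}{2\sqrt n}\le\|G(\bar\vartheta_1,\xi^{e_1})-G(\bar\vartheta_1,\xi^{e_2})\|\le\|\bar\omega_1-\bar\omega_2\|+K\|\bar\vartheta_1-\bar\vartheta_2\|\le K\|\bar\omega_1-\bar\omega_2\| .$$
Thus $e$ is a $K$-Lipschitz function of $\sqrt n(\bar\omega-\omega)$. With $\mathcal F=\mathcal G_M\cap\{\zeta(\bar\omega,h)\in\mathcal A\}$, it follows that
$$\operatorname{Leb}\{e:(h,\xi^e)\in\mathcal F\}\le K\operatorname{Leb}\{y:\|y\|\le M,\ \zeta(\omega+y/\sqrt n,h)\in\mathcal A\}.$$
The left side vanishes unless $\|h\|^2\le4(n+p)$. Take expectations, and apply (15), (17) and (14):
$$\mathbb P(\hat\zeta\in\mathcal A)\le Ke^{KM^2}\mathbb G(\mathcal A)^{1/4}+Ke^{-M^2/K}+Ke^{-n/K}.$$
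The choice $M^2=\min\{\ln(1/\mathbb G(\mathcal A))/(8K),\ \delta_0^2n\}$ completes the proof. ∎

### 4.4. Proofs of Theorem 4 and Corollary 1

Let $\mathcal L_n$ be the density of the absolutely continuous part of the law of $\hat\beta$. By Theorem 3, the singular part has vanishing mass and $\mathcal L_n(\beta^\circ)$ is uniformly integrable. It remains to find its limit.

It suffices to argue along subsequences on which the bounded deterministic coefficients below converge. We set $w=0$ outside $\mathcal G_{\delta_0\sqrt n}$, at an exponentially small cost. Then $w\le K$.

**Step 1: linearization.** The vectors
$$y=\sqrt n(\bar\omega-\omega),\qquad S_h=\sqrt n\,(F(\omega,h)-\vartheta),\qquad S_\xi=\sqrt n\,(G(\vartheta,\xi)-\omega)$$
are tight, by Lemma 3 and its proof. The last is a normalized sum of i.i.d. centered vectors. Its covariance is bounded below, by the linear independence shown above.

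In the ridge case, $\Theta_\tau=(A+\tau I)^{-1}$ with $A=\lambda C^{-1}$. The derivatives of $F$ in $\omega'$ are therefore smooth functions of linear and quadratic forms in $h/\sqrt n$, which concentrate. The derivatives of $G$ in $\vartheta'$ are sample means. Within $O(n^{-1/2})$ of $(\omega,\vartheta)$, the two Jacobians thus equal bounded deterministic matrices $F',G'$, up to $o_P(1)$. With $J=I_3-G'F'$, equation (16) gives
$$Jy=S_\xi+G'S_h+o_P(1).$$
The inverse of $J$ is bounded. Otherwise some unit linear combination of the right side would tend to zero, although $S_\xi$ is asymptotically a nondegenerate Gaussian independent of $h$.

Next, $a/\sqrt n$, $b/\sqrt n$ and $V/n$ concentrate at constants of order one. At the deterministic parameters, both terms of $\Delta$ have mean $n\kappa\tau$. Theorem 2 and a Taylor expansion give
$$w=w_*\exp\big(-\tfrac12(S_0+\ell(y,S_h))^2\big)+o_P(1).\tag{18}$$
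Here $w_*\in[1/K,K]$ is deterministic, $\ell$ is a bounded linear form, and $S_0$ is a normalized sum of i.i.d. bounded centered functions of the $\xi_i$.

Apply the central limit theorem to $(S_\xi,S_0)$, which is independent of $h$. For bounded Lipschitz $\varphi$, it gives
$$\mathbb E[w\,\varphi(y)\mid h]=\int\varphi(y')\,\Upsilon(y',S_h)\,dy'+o_P(1).\tag{19}$$
The function $\Upsilon$ is the product of $|\det J|$, the Gaussian density of $S_\xi$ at $Jy'-G'S_h$, and the conditional Gaussian mean of the main term of (18). It is therefore a constant of order one times $e^{-q_1}$, for a nonnegative quadratic form $q_1$ with bounded coefficients.

**Step 2: from weak convergence to total variation.** Let $\mathfrak m$ be the law of $(h,y)$ weighted by $w$. Let $e$ be independent and uniform in the ball of radius $\epsilon\le1$. Replacing $\xi$ by $\xi^e$ changes $\mathfrak m$ by at most $K\epsilon$ in total variation.

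This replacement moves the statistics in the proof of Lemma 3 by $O(n^{-1/2})$. So $y(h,\xi^e)$ is tight, uniformly in $e$. Implicit differentiation of (16) gives $\partial_ey(h,\xi^e)=J^{-1}+o_P(1)$, again uniformly. Given $(h,\xi)$, the law of $y(h,\xi^e)$ is thus within $o_P(1)$, in total variation, of the law of $y(h,\xi)+J^{-1}e$. By (18), the weight changes by $O(\epsilon)+o_P(1)$.

Hence $\mathfrak m$ is within $K\epsilon+o(1)$ of its convolution, in the variable $y$, with the law of $J^{-1}e$. Convolution with this density turns (19) into convergence in $L^1$. Letting $n\to\infty$ and then $\epsilon\to0$, we obtain
$$\big\|\mathfrak m-\mathcal N(0,I_p)(dh)\,\Upsilon(y,S_h)\,dy\big\|_{\rm TV}\to0 .\tag{20}$$

**Step 3: the likelihood ratio.** By Theorem 1, the law of $\hat\theta$ is, up to $o(1)$, the image of $\mathfrak m$ under $(h,y)\mapsto\theta(\omega',h)$, where $\omega'=\omega+y/\sqrt n$. For fixed $y$, the vector $\theta(\omega',h)$ is Gaussian, with log-density
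$$-\frac n{2\gamma'}\big\|(A+\tau'I)\theta-\eta'\nu\big\|^2+\text{const}.$$
This is an affine function of $s(\beta)$. Each component of $S$ is a bounded linear form in $h$ plus a term $n^{-1/2}(h^{\mathsf T}M'h-\operatorname{tr}M')$ with $\|M'\|\le K$. Its cumulant generating function is therefore quadratic up to $O(n^{-1/2})$ on bounded sets. So the log-likelihood ratio of $\theta(\omega',h)$ with respect to $\theta^\circ$ is
$$y^{\mathsf T}ES-\tfrac12\operatorname{Var}(y^{\mathsf T}ES)+o_P(1)$$
for a bounded matrix $E$. In particular, these two Gaussian laws are mutually contiguous. Furthermore, at $\theta=\theta(\omega',h)$,
$$F(\omega',h)=\Big(\nu^{\mathsf T}\theta,\ \|\theta\|,\ \frac{\theta^{\mathsf T}(A+\tau'I)\theta-\eta'\nu^{\mathsf T}\theta}{\gamma'}\Big).$$
Hence $S_h=\sqrt n(F(\omega',h)-\vartheta)-F'y+o_P(1)$ is a linear function of $(y,S)$, up to $o_P(1)$.

Restrict the second measure in (20) to $\|y\|\le M$. Its image then has density
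$$\int_{\|y\|\le M}e^{b'+q(y,S)}\,dy+o_P(1)\tag{21}$$
with respect to the law of $\theta^\circ$. Here $b'$ is bounded, and $q$ is a quadratic form with bounded coefficients and $q(y,0)\le0$.

The limit of $q(\cdot,0)$ is negative definite. Otherwise the limiting integral in (21) would diverge for every $S$ as $M\to\infty$. By Fatou's lemma, this would contradict the bound $1+o(1)$ on the total mass. Since $y$ is tight, we may now let $M\to\infty$. The Gaussian integral over $\mathbb R^3$ equals $\exp(b_n+S^{\mathsf T}B_nS)$ with $b_n,B_n$ bounded. This proves the limit. The limit is bounded away from zero in probability, which gives the remaining direction of contiguity. ∎

*Proof of Corollary 1.* By Theorem 4, $\mathbb P(\hat\beta\in\mathcal A_n)-\mathbb P(\beta^\circ\in\mathcal A_n)\to0$ whenever
$$\operatorname{Cov}\big(\mathbf 1_{\mathcal A_n}(\beta^\circ),\varphi(S)\big)\to0\quad\text{for all bounded Lipschitz }\varphi.\tag{22}$$
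Let $X_j$ be the standardized coordinates of $\beta^\circ$. Their correlation matrix has spectrum in $[1/K,K]$. Also $p\ge n/K$, because $\kappa\ge1/L$.

(i) The vector $\beta^\circ_{\mathcal J}$ is a function of $\Pi h$, for a projection $\Pi$ of rank $k$. Resampling $\Pi h$ changes the quadratic parts of $S$ by $O(\sqrt{k/n})$ in $L^2$. For a linear part $l^{\mathsf T}h$,
$$\|\Pi l\|^2\le K\sum_{j\in\mathcal J}\operatorname{Cov}(X_j,l^{\mathsf T}h)^2 .$$
The sum over all $j\le p$ is bounded, so the average of the right side over $\mathcal J$ is $O(k/p)$. For all but a vanishing fraction of the sets $\mathcal J$, condition (22) therefore holds uniformly over events that depend on $\beta_{\mathcal J}$.

(ii) We use the normal comparison inequality [19, Section 11.1]. For $d$ standard, jointly Gaussian variables with correlations $|r_{ij}|\le1-\epsilon$,
$$\Big|\mathbb P\big(\max_{j\le d}|X_j|\le z\big)-\mathbb P(|X_1|\le z)^d\Big|\le K_\epsilon\sum_{i<j}|r_{ij}|\,e^{-z^2/(1+|r_{ij}|)}.$$
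Suppose that $d\le2p$, that $z=z_p\sim\sqrt{2\ln p}$, and that the correlation matrix has bounded condition number. Then $O(p)$ correlations exceed $1/4$ in modulus, and they contribute $p^{1-2/(2-\epsilon)+o(1)}$. The others contribute at most $p^{3/2-8/5+o(1)}$. So the bound tends to zero.

Let $\mathcal A_n$ be the event in (ii). Apply the bound to $X(h)$, and then to $(X(h),X(h'))$, where $h'$ is a copy of $h$ with fixed correlation $\varrho^2<1$. The event has limiting probability $e^{-x}$, and its two copies are asymptotically independent. Thus the Ornstein–Uhlenbeck operator with correlation $\varrho$ sends its centered indicator to zero in $L^2$; this is noise sensitivity in the sense of [20]. The same self-adjoint operator changes $\varphi(S)$ by $O(\sqrt{1-\varrho})$ in $L^2$, because $S$ has degree two and bounded variance. Letting $\varrho\to1$ proves (22). ∎
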